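# An Entropy Polytope Condition for Discrete-Time Networked Stabilizability via MIMO Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a discrete-time multi-input linear plant can be stabilized in mean square by state feedback through a MIMO transceiver whose decoder is a constant matrix. Chen, Wang and Qiu solved this coding/control co-design problem for parallel subchannels in continuous time and left the discrete-time case open. We allow any stabilizable plant. The channel may have additive noise, input covariance constraints, and a random matrix that is i.i.d. in time with arbitrarily correlated entries, provided that no signal direction is received free of noise. The problem is solvable if and only if the eigen-rates of some admissible input covariance satisfy finitely many linear inequalities. These depend only on the plant and the channel dimension, and they define an *entropy polytope*. Static linear encoders are as good as arbitrary causal ones, both for stabilization and for a positive definite quadratic state cost, whose infimum we express through a Riccati equation. For parallel AWGN or fading subchannels, the criterion becomes a majorization relation with a point of the polytope. For those channels we also find the exact region when the decoder matrix may vary with time. The polytope is described explicitly when the unstable dynamics are cyclic or diagonalizable.

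**Keywords:** Networked stabilization, MIMO communication, coding/control co-design, majorization, entropy polytope.

## I. Introduction

A MIMO transceiver can mix control signals before transmission and separate them afterwards. How far can this freedom be used to fit an unstable plant to a given channel? This paper answers the question in discrete time, for state feedback and memoryless linear decoders.

For one input and one AWGN or fading channel, the capacity must exceed the topological entropy of the plant [2], [3]. The same bound governs multi-input plants when capacity can be allocated among the channels [4]. Chen, Wang and Qiu [1] fixed the subchannel capacities and designed an encoder/decoder pair instead. They proved that a continuous-time plant is stabilizable exactly when the capacities are strictly weakly majorized by the entropies of its cyclic subsystems, and they posed the discrete-time counterpart as a further problem.

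That counterpart has been understood only in part. Time-invariant linear coding need not reach the capacity bound [5], and pole directions matter when only diagonal scaling is allowed [6]. Wang, Chen and Qiu [7] obtained inner and outer bounds on the feasible capacity region, and SISO plants were settled in [8]. Sufficient conditions based on time sharing and on partitioning the modes appear in [9] and [10].

The closest result is due to Jin, Li, Hara and Chen [11]. They characterize remote estimation with LTI coding over parallel AWGN channels with feedback by two coupled majorization inequalities, assuming that every unstable eigenvalue has geometric multiplicity one. Their problem has no input matrix, and their assumption excludes the multiple cyclic subsystems that produce the condition in [1].

We treat an arbitrary stabilizable pair $(A,B)$ and obtain the following results.

1. For a general memoryless MIMO channel without noise-free directions, we give a necessary and sufficient condition that separates the plant from the channel (Theorem 1). We also characterize the optimal quadratic state cost (Theorem 2).
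2. For parallel subchannels, we give the exact feasible region (Theorem 3), which solves the problem left in [1]. The entropy polytope is exactly the set of capacity profiles at which the capacity bound is tight (Corollary 2).
3. We describe the polytope for cyclic and for diagonalizable unstable dynamics (Theorem 4). It depends on $B$, and it need not be an interval in the majorization order.
4. For parallel subchannels and time-varying decoder matrices, the polytope is replaced by a single majorization constraint (Theorem 5).

Several ideas come from elsewhere. Our Riccati map is a layered version of the modified Riccati map of [12], and we study it by a limiting argument from nonlinear Perron–Frobenius theory [13]. Testing subspaces against a generic flag is the method of Klyachko's work on Horn's problem [14]. Comparing flag weights with determinants on invariant subspaces parallels weak admissibility of filtered isocrystals [15]. Theorem 4(c) identifies our polytope with one of the kind studied in operator scaling [16]. The Wronskian construction in Theorem 5 is familiar from subspace designs [17].

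Section II states the problem, and Section III develops the tools. Sections IV and V treat general channels and parallel subchannels, respectively. Section VI gives an example, and Section VII concludes.

The symbols $'$, $*$ and $\dagger$ denote transpose, conjugate transpose and pseudoinverse. The vector $\lambda(S)$ lists the eigenvalues of a Hermitian matrix in non-increasing order. Inequalities and scalar functions act on vectors entrywise, and $\mathbf 1$ is the all-ones vector.

## II. Problem Formulation

The plant $[A|B]$ is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m}.$$
An eigenvalue is *unstable* if its modulus is at least one. We assume that $[A|B]$ is stabilizable and has an unstable eigenvalue. Its topological entropy is $H(A)=\sum_{|\lambda_i|\ge1}\log|\lambda_i|$. Let $k$ be the largest geometric multiplicity of an unstable eigenvalue.

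The channel and the decoder are
$$p(t)=\kappa(t)q(t)+d(t),\qquad u(t)=Rp(t),\qquad R\in\mathbb R^{m\times l}.$$
The matrices $\kappa(t)\in\mathbb R^{l\times l}$ are i.i.d. with mean $M$. The noises $d(t)$ and $w(t)$ are i.i.d. with zero means and covariances $N\ge0$ and $\Omega>0$. These three sequences and $x(0)$ are mutually independent and have finite second moments.

If the channel input has second moment $Q$, the effective noise covariance is
$$N(Q)=N+\mathbf E[(\kappa-M)Q(\kappa-M)'].$$
We assume that no signal direction is free of noise:
$$\operatorname{range}(MQM')\subseteq\operatorname{range}N(Q)\quad\text{for all }Q\ge0.\tag{1}$$
This holds when $N>0$, and also for independent fading subchannels with positive variances. Define the *eigen-rates* $c(Q)$ by
$$S(Q)=N(Q)^{\dagger/2}MQM'N(Q)^{\dagger/2},\qquad c(Q)=\tfrac12\log\big(\mathbf 1+\lambda(S(Q))\big).$$

The input constraint is a nonempty set $\mathcal Q$ of real positive semidefinite matrices such that $0\le\tilde Q\le Q\in\mathcal Q$ implies $\tilde Q\in\mathcal Q$. Individual power limits, a total power limit and the absence of any limit are all covered.

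A *design* consists of $R$ and a causal encoder, meaning that $q(t)$ is any measurable function of $x(0),\dots,x(t)$ and $p(0),\dots,p(t-1)$. The design is *stabilizing* if
$$\sup_t\mathbf E\big[|x(t)|^2+|q(t)|^2\big]<\infty$$
and every limit point of $\frac1\tau\sum_{t=1}^{\tau}\mathbf E[q(t)q(t)']$ lies in $\mathcal Q$.

A *linear design* has $q=Kx$ and a mean-square stable closed loop. The architecture of [1] is the special case $K=TF$ with $RMT=I$, where $F$ is the feedback gain and $T$ is the encoder matrix. We seek the conditions under which stabilizing designs of these kinds exist.

## III. Preliminary

Write $\mathcal C=\{c\in\mathbb R^l:c_1\ge\dots\ge c_l\ge0\}$ and $c[J]=\sum_{i\in J}c_i$. In Subsections B–D, the matrices $A$, $B$ and $R$ may be complex.

### A. Cyclic decomposition and majorization

**Lemma 1** ([18]; see [1, Lemma 2])**.** *Suppose all eigenvalues of $A$ are unstable. There are invariant subspaces with $\mathbb R^n=\mathcal X_1\oplus\dots\oplus\mathcal X_k$ and vectors $b_1,\dots,b_k\in\operatorname{range}B$ with the following properties. The restriction $A_i=A|_{\mathcal X_i}$ carries the $i$th largest Jordan block of each eigenvalue. The smallest invariant subspace containing $b_1,\dots,b_j$ is $\mathcal X_1\oplus\dots\oplus\mathcal X_j$.*

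For a general plant, we apply this lemma to the unstable part. When $l\ge k$, put
$$\eta=(H(A_1),\dots,H(A_k),0,\dots,0)\in\mathcal C .$$

Arrange $x,y\in\mathbb R^l$ in non-increasing order. We write $x\prec^wy$ if $\sum_{i\ge j}x_i>\sum_{i\ge j}y_i$ for every $j$. We write $x\preccurlyeq y$ if these inequalities hold with $\ge$, with equality for $j=1$. The following facts are standard consequences of the Schur–Horn theorem.

**Lemma 2** ([19])**.**

*(a) Every real symmetric $S$ satisfies $\sum_{i\ge j}S_{ii}\ge\sum_{i\ge j}\lambda_i(S)$ for all $j$.*

*(b) If $x\prec^wy$, there is a real symmetric $S$ with eigenvalues $y$ and $S_{ii}<x_i$ for all $i$.*

### B. Quotients and pivot sets

A *quotient* of $A$ is a matrix $W\in\mathbb C^{d\times n}$ of rank $d\ge1$ such that $WA=A_WW$ for some $A_W$. Thus $Wx$ is the state of the subsystem $[A_W|WB]$. The quotient is *unstable* if all eigenvalues of $A_W$ are unstable.

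The *pivot set* of a matrix consists of the indices of those columns that are not in the span of the preceding columns. Let $J(W,R)$ be the pivot set of $WBR$. Both $J(W,R)$ and $H(A_W)$ depend only on the row space of $W$. Left multiplication preserves linear dependence among columns, so
$$J(UW,R)\subseteq J(W,R).\tag{2}$$

### C. A layered Riccati map

Fix $R$ and $c\in\mathcal C$, and set
$$\theta_i=e^{-2c_i},\quad \rho_i=e^{2c_i}-1,\quad \Theta=\operatorname{diag}\{\theta_i\},\quad D=\operatorname{diag}\{\rho_i\}.$$
Put $\theta_0=0$ and $\theta_{l+1}=1$. Let $\mathcal G_j$ be the span of the first $j$ columns of $BR$, with $\mathcal G_0=\{0\}$. For Hermitian $X\ge0$, define $\Psi(X)$ and $\Phi(X)=\Phi_{R,c}(X)$ by
$$x^*\Psi(X)x=\sum_{j=0}^l(\theta_{j+1}-\theta_j)\min_{g\in\mathcal G_j}(x+g)^*X(x+g),\qquad \Phi(X)=A^*\Psi(X)A .$$

The weights are nonnegative and sum to one. Hence $\Phi$ is monotone and positively homogeneous, and $\Phi(X)\le A^*XA$. The first two properties imply continuity at every $X>0$. Also, $\Phi$ preserves limits of decreasing sequences, because two infima may be interchanged.

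**Lemma 3.** *Let $X=L^*L$, and let $J$ be the pivot set of $LBR$. Let $e_i$, $i\in J$, be the Gram–Schmidt orthonormalization of its pivot columns. Then*
$$\Psi(X)=L^*\Big(I-\sum_{i\in J}(1-\theta_i)e_ie_i^*\Big)L .$$

*Proof.* The $j$th minimum equals $|Lx|^2-\sum_{i\in J,\,i\le j}|e_i^*Lx|^2$, and $\sum_{j\ge i}(\theta_{j+1}-\theta_j)=1-\theta_i$. ∎

We record two consequences. First, for a quotient $W$ and $Z>0$, the choice $L=Z^{1/2}W$ gives
$$\Phi(W^*ZW)=W^*Z_+W,\qquad \det Z_+=|\det A_W|^2e^{-2c[J(W,R)]}\det Z.\tag{3}$$

Second, for $X>0$, take $L=X^{1/2}$. Let $V$ be the $n\times l$ matrix whose $i$th column is $L^{-1}e_i$ for $i\in J$ and zero otherwise. Its columns lie in $\operatorname{range}B$, the matrix $V^*XV$ is diagonal with entries in $\{0,1\}$, and
$$\Psi(X)=X-XV(I-\Theta)V^*X,\qquad \Psi(X)^{-1}=X^{-1}+VDV^*.\tag{4}$$
All these matrices are real when the data are real.

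**Lemma 4.** *Let $C>0$. The following statements are equivalent.*

*(a) $c[J(W,R)]>H(A_W)$ for every unstable quotient $W$.*

*(b) The iteration $X_0=0$, $X_{t+1}=C+\Phi(X_t)$ is bounded.*

*(c) $\Phi(X)<X$ for some $X>0$.*

*In that case, $X_t$ increases to a solution of $X=C+\Phi(X)$. If we know only that $\Phi(X)\le X$ for some $X>0$, then (a) holds with $\ge$.*

*Proof.* The iteration is non-decreasing by monotonicity. If it is bounded, its limit is positive definite and solves the equation. Thus (b) implies (c).

Suppose $\Phi(X)\le\alpha X$ with $X>0$ and $0<\alpha\le1$. Let $W$ be an unstable quotient of rank $d$, and write $\Phi^t(W^*W)=W^*Z_tW$. Monotonicity and homogeneity give $Z_t=O(\alpha^t)$. Taking determinants and using (3), we obtain
$$H(A_W)-c[J(W,R)]\le\tfrac d2\log\alpha .$$
This proves that (c) implies (a), and it proves the last assertion.

Finally, suppose the iteration is unbounded. Along a subsequence, $X_t/\|X_t\|\to X\ne0$. Since $X_t\le C+\Phi(X_t)$, we have $X\le\Phi(X+\delta I)$ for every $\delta>0$. Letting $\delta\downarrow0$ gives
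$$X\le\Phi(X)\le A^*XA .$$
Write $X=W^*W$ with $W$ of full row rank. The row space of $W$ is contained in that of $WA$, so the two are equal by dimension. Hence $W$ is a quotient with $A_W$ invertible.

In (3) with $Z=I$, we now have $Z_+\ge I$. Therefore
$$\log|\det A_W|\ge c[J(W,R)]\ge0 .$$
In particular, $A_W$ has an unstable eigenvalue. Let the rows of $U$ be a basis of its unstable left spectral subspace. Then $UW$ is an unstable quotient, and by (2),
$$H(A_{UW})\ge\log|\det A_W|\ge c[J(UW,R)].$$
Thus (a) fails. ∎

### D. The entropy polytope

For index sets, write $\tilde J\trianglelefteq J$ if $|\tilde J\cap\{1,\dots,j\}|\le|J\cap\{1,\dots,j\}|$ for all $j$. Summation by parts then gives $c[\tilde J]\le c[J]$ for every $c\in\mathcal C$.

Call a pair $(J,h)$ *unavoidable* if, for every $R\in\mathbb C^{m\times l}$, some unstable quotient $W$ has $H(A_W)=h$ and $J(W,R)\trianglelefteq J$. In words, every decoder leaves a subsystem of entropy $h$ that is served no better than by the streams in $J$. There are finitely many unavoidable pairs. Define
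$$\mathcal D=\{c\in\mathcal C:\ c[J]>h\text{ for all unavoidable }(J,h)\},$$
$$\Delta=\Big\{s\in\mathcal C:\ \sum_is_i=H(A),\ \ s[J]\ge h\text{ for all unavoidable }(J,h)\Big\}.$$
We call $\Delta$ the *entropy polytope*. Both sets depend only on $l$ and on the unstable part of $[A|B]$.

**Lemma 5.** *Outside a proper algebraic subset of $\mathbb C^{m\times l}$, the pair $(J(W,R),H(A_W))$ is unavoidable for every unstable quotient $W$. Call such $R$ generic; almost every real $R$ is generic. For $c\in\mathcal C$, the following are equivalent:*

- *$c\in\mathcal D$;*
- *Lemma 4(a) holds for some complex $R$;*
- *Lemma 4(a) holds for every generic $R$.*

*The same equivalence holds with non-strict inequalities throughout.*

*Proof.* Fix $J$ and a monic divisor $\chi$ of the characteristic polynomial of $A$, of degree $d\ge1$ and with unstable roots. Consider these conditions on $R$ and the row space of $W$:

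- the row space is invariant, and $A_W$ has characteristic polynomial $\chi$;
- for each $j$, the first $j$ columns of $WBR$ have rank at most $|J\cap\{1,\dots,j\}|$.

They define a Zariski closed subset of $\mathbb C^{m\times l}\times\mathrm{Gr}(d,n)$. Projection along a projective variety preserves Zariski closed sets [20]. Taking a finite union over $\chi$, we see that the matrices $R$ admitting an unstable $W$ with $H(A_W)=h$ and $J(W,R)\trianglelefteq J$ form an algebraic set.

This set is proper unless $(J,h)$ is unavoidable. Removing the finitely many proper sets proves the first assertion. Hence $c\in\mathcal D$ implies Lemma 4(a) for every generic $R$. Conversely, if Lemma 4(a) holds for one $R$, then every unavoidable pair satisfies $c[J]\ge c[J(W,R)]>h$ for a suitable $W$. The non-strict case is identical. ∎

If $l<k$, then for every $R$ some unstable left eigenvector annihilates $BR$, so $\mathcal D$ is empty. If $l\ge k$, the Hautus test shows that $[A|BR]$ is stabilizable for some $R$. No unavoidable pair then has $J=\emptyset$, and consequently
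$$l\ge k,\ s\in\Delta,\ \epsilon>0\quad\Longrightarrow\quad s+\epsilon\mathbf 1\in\mathcal D.\tag{5}$$

By (2) and Lemma 5, deleting the modes on the unit circle leaves $\Delta$ unchanged and can only enlarge $\mathcal D$.

**Lemma 6.** *Let $l\ge k$, and suppose all eigenvalues of $A$ have modulus greater than one. For complex $R$ with $[A|BR]$ controllable, put $G=BR$, let $Y_R>0$ solve $AY_RA^*-Y_R=GG^*$, and set*
$$s(R)=\tfrac12\log\lambda(I+G^*Y_R^{-1}G).$$
*Every $c\in\mathcal D$ satisfies $c\ge s(R)$ for some such $R$, and $\Delta$ is the closure of the set of all $s(R)$.*

*Proof.* Multiplying $R$ on the right by a unitary matrix, we may assume that $G^*Y_R^{-1}G=\operatorname{diag}\{e^{2s_i(R)}-1\}$. Formula (4), with $c=s(R)$, then gives
$$\Psi(Y_R^{-1})=(Y_R+GG^*)^{-1},\qquad \Phi(Y_R^{-1})=Y_R^{-1}.$$
Determinants in the Lyapunov equation give $\sum_is_i(R)=H(A)$. Hence $s(R)\in\Delta$ by Lemmas 4 and 5.

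Now let $c\in\mathcal D$. Choose a generic $\tilde R$ and $X>0$ with $\Phi_{\tilde R,c}(X)<X$. With $V$ as in (4), put $G=VD^{1/2}=BR$ and $Y=X^{-1}$. The inequality becomes
$$AYA^*<Y+GG^*.$$
No left eigenvector of $A$ can annihilate $G$, so $[A|G]$ is controllable. Moreover, $A(Y_R-Y)A^*-(Y_R-Y)>0$, and stability of $A^{-1}$ gives $Y_R>Y$. Thus $G^*Y_R^{-1}G\le G^*XG\le D$, which implies $s(R)\le c$.

For $s\in\Delta$, apply this to $c=s+\epsilon\mathbf 1$. Since $s(R)$ and $s$ have the same sum, their entries differ by at most $l\epsilon$. ∎

Applying Lemma 6 to the modes outside the unit circle gives, for every plant,
$$c\in\mathcal D\quad\Longrightarrow\quad c\ge s\text{ for some }s\in\Delta.\tag{6}$$
If there are no such modes, take $s=0$.

## IV. Networked Stabilizability: General MIMO Channels

We first connect the channel to the Riccati map. For a given $Q$, use the notation of Section III-C with $c=c(Q)$. Write $S(Q)=UDU'$ with $U$ orthogonal, and define
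$$R_0=U'N(Q)^{\dagger/2},\qquad T_0=QM'R_0'D^\dagger .$$
Then
$$R_0N(Q)R_0'\le I,\qquad R_0MT_0=DD^\dagger,\qquad T_0DT_0'\le Q.\tag{7}$$
For the last inequality, put $\Lambda=R_0MQ^{1/2}$. We have $\Lambda\Lambda'=D$, and $\Lambda'D^\dagger\Lambda$ is an orthogonal projection.

In any design, $Y=\mathbf E[xx']$ and $Q=\mathbf E[qq']$ are related to the next state moment by
$$Y_+=\mathbf E[(Ax+BRMq)(Ax+BRMq)']+BRN(Q)R'B'+\Omega.\tag{8}$$

**Lemma 7.** *Let $(x,q)$ be any real random vector with finite second moments, and define $Y_+$ by (8). There is a real $\tilde R$ such that, for every Hermitian $X\ge0$,*
$$\operatorname{tr}(XY_+)\ge\operatorname{tr}\big(\Phi_{\tilde R,c(Q)}(X)Y\big)+\operatorname{tr}(X\Omega).$$

*Proof.* Put $\tilde R=RN(Q)^{1/2}U$, $G=B\tilde R$ and $z=R_0Mq$. Then $\mathbf E[zz']=D$ and $BRN(Q)R'B'=GG'$. By (1), $BRMq=Gz$ almost surely.

Write $X=L^*L$, and take the vectors $e_i$ of Lemma 3 for $LG$. Set $a_i=e_i^*LG$ and $y_i=e_i^*LAx$. The row $a_i$ vanishes in all positions before $i$, so $\mathbf E|a_iz|^2\le\rho_i|a_i|^2$. The triangle and Cauchy–Schwarz inequalities give
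$$\mathbf E|y_i|^2\le(1+\rho_i)\big(\mathbf E|y_i+a_iz|^2+|a_i|^2\big).$$
The columns of $LG$ lie in the span of the $e_i$. Multiply the inequality by $\theta_i$, sum over $i$, and add the mean square of the component of $LAx$ orthogonal to that span. By Lemma 3, the result is
$$\mathbf E[x^*\Phi(X)x]\le\mathbf E|L(Ax+Gz)|^2+\operatorname{tr}(G^*XG),$$
as required. ∎

**Lemma 8.** *Let $Q\in\mathcal Q$. Suppose real matrices $Y>0$, $G=BR_1$ and $K_1$ satisfy*
$$(A+GK_1)Y(A+GK_1)'+GG'+\Omega\le Y,\qquad K_1YK_1'\le D.\tag{9}$$
*Then $K=T_0K_1$ and $R=R_1R_0$ form a stabilizing linear design whose steady-state covariance is at most $Y$.*

*Proof.* The range of $K_1$ lies in that of $D$. Hence (7) gives $BRMK=GK_1$, $KYK'\le Q$, and
$$(A+BRMK)Y(A+BRMK)'+BRN(KYK')R'B'+\Omega\le Y.\tag{10}$$
The left side is the affine map that propagates the state second moment. Its linear part $\mathcal L$ preserves positive semidefiniteness and satisfies $\mathcal L(Y)<Y$. Thus $\mathcal L^t\to0$, and the fixed point of the affine map is at most $Y$. The limiting input covariance is at most $Q$, so it belongs to $\mathcal Q$. ∎

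We can now state the main result.

**Theorem 1.** *For a stabilizable plant and a channel satisfying (1), the following statements are equivalent.*

*(a) A stabilizing design exists.*

*(b) A stabilizing linear design exists.*

*(c) $c(Q)\in\mathcal D$ for some $Q\in\mathcal Q$.*

*If $\operatorname{rank}M\ge m$, the design in (b) can be chosen with $K=TF$ and $RMT=I$.*

*Proof.* Clearly (b) implies (a). We next prove that (c) is necessary.

Given a stabilizing design, choose a subsequence along which the time averages of the joint second moments of $(x(t),q(t))$ converge. Let $(x,q)$ be a random vector with the limiting moments. Equation (8) is affine in these moments, so it holds with $Y_+=Y$, and $Q\in\mathcal Q$.

Take $\Phi$ from Lemma 7, fix $C>0$, and let $X_t$ be the iteration of Lemma 4. Then
$$\operatorname{tr}(X_tY)\le\operatorname{tr}(X_{t+1}Y)\le\operatorname{tr}(CY)+\operatorname{tr}(X_tY)-\operatorname{tr}(X_t\Omega).$$
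Therefore
$$\operatorname{tr}(X_t\Omega)\le\operatorname{tr}(CY).\tag{11}$$
The iteration is bounded, and Lemmas 4 and 5 give $c(Q)\in\mathcal D$.

For sufficiency, assume (c). Choose a generic real $\tilde R$ and a real $X>0$ with $\Phi_{\tilde R,c(Q)}(X)<X$. Abbreviate $\Psi=\Psi(X)$, take $V$ from (4), and set
$$Y=X^{-1},\qquad G=V(I-\Theta)^{1/2},\qquad K_1=-G'XA.\tag{12}$$
The inequality $A'\Psi A<X$ is equivalent to $AYA'<\Psi^{-1}$. By (4), $A+GK_1=Y\Psi A$ and $Y\Psi Y=Y-GG'$. It follows that
$$(A+GK_1)Y(A+GK_1)'+GG'<Y,\qquad K_1YK_1'\le G'X\Psi^{-1}XG\le D.\tag{13}$$
Replace $(Y,G,K_1)$ by $(\beta^2Y,\beta G,K_1/\beta)$. For large $\beta$, (9) holds with its first inequality strict. Lemma 8 proves (b).

Finally, let $\operatorname{rank}M\ge m$. Since $BRMK=-GG'XA$ with $G$ as in (12), $RMKx=0$ implies $Kx=0$. Thus $RM$ is injective on $\operatorname{range}K$.

Put $\mathcal K=\operatorname{range}(MK)$, and extend it to an $m$-dimensional subspace $\mathcal K\oplus\mathcal V$ of $\operatorname{range}M$. Choose $R_2$ that vanishes on $\mathcal K$ and maps $\mathcal V$ onto a complement of $R\mathcal K$ in $\mathbb R^m$. For small $\epsilon>0$, replacing $R$ by $R+\epsilon R_2$ makes $RM$ surjective. It preserves both $RMK$ and the strict form of (10).

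Now choose a right inverse $T$ of $RM$ whose range contains $\operatorname{range}K$. With $F=RMK$, we have $TF=K$. ∎

The channel enters condition (c) only through its eigen-rates, and the plant enters only through $\mathcal D$. Membership in $\mathcal D$ can be tested without listing the unavoidable pairs: draw $\tilde R$ at random and check Lemma 4(c). When the test succeeds, the iteration of Lemma 4 and formula (12) produce a design.

The Riccati map also determines the achievable performance.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose a stabilizing design exists, and let $C>0$ be real. The infimum of*
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbf E[x(t)'Cx(t)]$$
*over all stabilizing designs equals the infimum over stabilizing linear designs, and both equal*
$$\inf\big\{\operatorname{tr}(X\Omega):\ Q\in\mathcal Q,\ \tilde R\in\mathbb R^{m\times l},\ X>0\text{ real},\ X=C+\Phi_{\tilde R,c(Q)}(X)\big\}.$$

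*Proof.* Letting $t\to\infty$ in (11) gives the lower bound.

Conversely, fix a feasible triple $(Q,\tilde R,X)$ and take $V$ from (4). Delete from $V$, $D$ and $\Theta$ the indices for which the column of $V$ is zero or $\rho_i=0$. Then $V'XV=I$ and $D>0$. Put $K_2=-(I-\Theta)V'XA$. For real $Y\ge0$, define $\Sigma=K_2YK_2'$ and
$$\mathcal T(Y)=(A+VK_2)Y(A+VK_2)'+V\Sigma^{1/2}D^{-1}\Sigma^{1/2}V'+\Omega .$$

Let $\nu_i$ be the $i$th diagonal entry of $V'XAYA'XV$. Since $\theta_i^2+(1-\theta_i)^2/\rho_i=\theta_i$,
$$\begin{aligned}\operatorname{tr}(X\mathcal T(Y))&=\operatorname{tr}(A'XAY)-\sum_i(1-\theta_i)\nu_i+\operatorname{tr}(X\Omega)\\&=\operatorname{tr}(\Phi(X)Y)+\operatorname{tr}(X\Omega).\end{aligned}$$
Choose $\alpha\in(0,1)$ with $\Phi(X)\le\alpha X$. The continuous map $\mathcal T$ sends the compact convex set
$$\{Y\ge0:\ \operatorname{tr}(XY)\le\operatorname{tr}(X\Omega)/(1-\alpha)\}$$
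into itself. By Brouwer's theorem, it has a fixed point $Y\ge\Omega$. At this point, $\operatorname{tr}(CY)=\operatorname{tr}(X\Omega)$.

Set $G=V\Sigma^{1/2}D^{-1/2}$ and $K_1=D^{1/2}\Sigma^{\dagger/2}K_2$. As $Y>0$, the ranges of $\Sigma$ and $K_2$ agree. Hence $GK_1=VK_2$ and $K_1YK_1'\le D$. After restoring the deleted indices as zero columns of $G$ and zero rows of $K_1$, we obtain (9). Lemma 8 gives a linear design of cost at most $\operatorname{tr}(X\Omega)$. ∎

**Corollary 1.** *Let $\kappa=M$ be deterministic and invertible, and let $N>0$. Put $g=\lambda(M'N^{-1}M)$. Stabilization under the constraint $\operatorname{tr}Q<P$ is possible if and only if $l\ge k$ and*
$$P>\min_{s\in\Delta}\sum_{i=1}^l\frac{e^{2s_i}-1}{g_i}.$$

*Proof.* Among the matrices $Q$ with $\lambda(S(Q))=\rho$, the least trace is $\sum_i\rho_i/g_i$, by the rearrangement inequality for traces [19]. Apply Theorem 1, (5) and (6). ∎

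## V. Networked Stabilizability: Parallel Subchannels

Now let $\kappa(t)$ be diagonal, with independent entries of means $\mu_i\ne0$ and variances $\sigma_i^2$. Let $N=\operatorname{diag}\{N_i\}$, with $\sigma_i^2+N_i>0$. Condition (1) then holds. Take
$$\mathcal Q=\{Q\ge0:\ Q_{ii}<P_i\text{ for all }i\},$$
where $0<P_i\le\infty$ and $P_i$ is finite whenever $\sigma_i=0$. Define
$$f_i(y)=\frac{\mu_i^2y}{\sigma_i^2y+N_i},\quad f_i(0)=0,\qquad \gamma_i=\sup_{0\le y<P_i}f_i(y),\qquad \mathfrak C_i=\tfrac12\log(1+\gamma_i).$$
A unit-gain AWGN subchannel has $\gamma_i=P_i/N_i$, and a pure fading subchannel has $\gamma_i=\mu_i^2/\sigma_i^2$. In these cases $\mathfrak C_i$ is the Shannon capacity and the mean-square capacity, respectively.

Number the subchannels so that $\gamma_1\ge\dots\ge\gamma_l>0$. Note that $S(Q)_{ii}=f_i(Q_{ii})$.

### A. The feasible region

**Theorem 3.** *A stabilizing design over these subchannels exists if and only if $l\ge k$ and*
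$$\gamma\prec^we^{2s}-\mathbf 1\tag{14}$$
*for some $s\in\Delta$.*

*Proof.* For necessity, Theorem 1 gives $Q\in\mathcal Q$ with $c=c(Q)\in\mathcal D$. In particular, $l\ge k$. For some $\alpha\in(0,1)$, we still have $\alpha c\in\mathcal D$, so (6) provides $s\in\Delta$ with $s\le\alpha c$. By Lemma 2(a),
$$\sum_{i\ge j}\gamma_i\ge\sum_{i\ge j}(e^{2c_i}-1)\ge\sum_{i\ge j}(e^{2s_i}-1).\tag{15}$$
If $c_j>0$, the second inequality is strict. If $c_j=0$, the first is strict. This proves (14).

For sufficiency, choose $\epsilon>0$ such that (14) holds with $s+\epsilon\mathbf 1$ in place of $s$. By Lemma 2(b), there is a real symmetric $S_0$ with eigenvalues $e^{2(s_i+\epsilon)}-1$ and $(S_0)_{ii}<\gamma_i$. Choose $0<y_i<P_i$ with $f_i(y_i)>(S_0)_{ii}$.

Let $S\ge S_0$ be obtained by raising the diagonal entries to $f_i(y_i)$. Set
$$Q=\Lambda S\Lambda,\qquad \Lambda=\operatorname{diag}\Big\{\sqrt{\sigma_i^2y_i+N_i}\big/\mu_i\Big\}.$$
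Then $Q_{ii}=y_i$ and $S(Q)=S$. Thus $Q\in\mathcal Q$ and $c(Q)\ge s+\epsilon\mathbf 1$. Now apply (5) and Theorem 1. ∎

Since the entries of $s$ are ordered, (14) is a convex constraint on $s$. For identical subchannels, it reduces to
$$\gamma_1>\frac1l\min_{s\in\Delta}\sum_i(e^{2s_i}-1).\tag{16}$$
The next corollary shows that the feasible region determines the whole polytope.

**Corollary 2.** *Let $l\ge k$, and let $s\in\mathcal C$ have sum $H(A)$. Stabilization is possible whenever $\mathfrak C_i>s_i$ for all $i$ if and only if $s\in\Delta$.*

*Proof.* Sufficiency follows from Theorem 3. For necessity, take $\mathfrak C_i=s_i+\epsilon$ and let $\epsilon\downarrow0$. By compactness, some $\tilde s\in\Delta$ satisfies $\sum_{i\ge j}(e^{2\tilde s_i}-e^{2s_i})\le0$ for all $j$. Concavity of the logarithm and summation by parts give
$$0=2\sum_i(\tilde s_i-s_i)\le\sum_ie^{-2s_i}(e^{2\tilde s_i}-e^{2s_i})\le0.$$
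Strict concavity forces $s=\tilde s$. ∎

### B. The shape of the polytope

For an unstable quotient, put $r(W)=\min\{l,\operatorname{rank}WB\}$. Stabilizability gives $r(W)\ge1$. Let $\varphi$ be the least concave function on $[0,l]$ whose graph lies on or above $(0,0)$, $(l,H(A))$ and all points $(r(W),H(A_W))$. Define
$$\xi_j=\varphi(j)-\varphi(j-1),\qquad j=1,\dots,l.$$
Then $\xi\in\mathcal C$. The partial sums of a vector in $\mathcal C$ are concave. Hence, for $s\in\mathcal C$ with sum $H(A)$,
$$\xi\preccurlyeq s\iff s_1+\dots+s_{r(W)}\ge H(A_W)\text{ for all unstable }W.\tag{17}$$

**Theorem 4.** *Let $l\ge k$.*

*(a) We have $\eta\in\Delta$, and every $s\in\Delta$ satisfies $\xi\preccurlyeq s\preccurlyeq\eta$.*

*(b) If $k=1$, then $\Delta=\{s\in\mathcal C:\xi\preccurlyeq s\}$.*

*(c) Suppose the distinct eigenvalues $z_1,\dots,z_\nu$ outside the unit circle are semisimple. Let the rows of $W_j$ be a basis of the left eigenspace of $z_j$. For complex $R$ such that every $G_j=W_jBR$ has full row rank, put $\Pi_j(R)=G_j^*(G_jG_j^*)^{-1}G_j$. Then*
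$$\Delta=\operatorname{closure}\Big\{\lambda\Big(\sum_{j=1}^\nu\log|z_j|\;\Pi_j(R)\Big)\Big\},$$
*where $R$ ranges over all such matrices.*

*Proof.* We may discard the stable modes.

(a) Let the first $k$ columns of $BR$ be the vectors of Lemma 1. For an unstable quotient $W$, let $\mathcal Y_j$ be the image under $W$ of the complexification of $\mathcal X_1\oplus\dots\oplus\mathcal X_j$. It is the smallest $A_W$-invariant subspace containing the first $j$ columns of $WBR$.

The map induced on $\mathcal Y_j/\mathcal Y_{j-1}$ is a quotient of $A_j$, and this space is zero unless $j\in J(W,R)$. Hence $H(A_W)\le\eta[J(W,R)]$. By Lemma 5, $\eta\in\Delta$.

Now let $s\in\Delta$ and let $R$ be generic. Since $|J(W,R)|\le r(W)$, (17) gives $\xi\preccurlyeq s$.

For $j<k$, consider the invariant subspace generated by the first $j$ columns of $BR$. At each eigenvalue it has at most $j$ Jordan blocks, so its dimension there is at most the total size of the $j$ largest blocks of $A$. The quotient by this subspace therefore has entropy at least $\sum_{i>j}\eta_i$. Its pivots all exceed $j$. Thus $\sum_{i>j}s_i\ge\sum_{i>j}\eta_i$, which gives $s\preccurlyeq\eta$.

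(b) A cyclic matrix has finitely many invariant subspaces. For almost every $R$, we therefore have $J(W,R)=\{1,\dots,r(W)\}$ for all $W$ simultaneously. Apply Lemma 5 and (17).

(c) Discard also the modes on the unit circle, and write $A=\operatorname{diag}\{z_jI\}$. Put $a_j=\log|z_j|$. Choose distinct complex numbers $\omega_j$ of modulus one, and for $\epsilon>0$ define
$$A_\epsilon=\operatorname{diag}\{\omega_je^{\epsilon a_j}I\}.$$
The matrices $A_\epsilon$ and $A$ have the same quotients, and every entropy is multiplied by $\epsilon$. The polytope of $[A_\epsilon|B]$ is therefore $\epsilon\Delta$. By Lemma 6, it is the closure of the corresponding vectors $s_\epsilon(R)$.

A block diagonal change of state coordinates leaves $s_\epsilon(R)$ and $\Pi_j(R)$ unchanged, so we may assume $G_jG_j^*=I$. The blocks of the Lyapunov solution are
$$Y_{ij}=\frac{G_iG_j^*}{\omega_i\bar\omega_je^{\epsilon(a_i+a_j)}-1}.$$
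Thus $Y=\operatorname{diag}\{(2\epsilon a_j)^{-1}I\}+O(1)$ and $Y^{-1}=\operatorname{diag}\{2\epsilon a_jI\}+O(\epsilon^2)$, uniformly in $R$. It follows that
$$s_\epsilon(R)/\epsilon=\lambda\Big(\sum_ja_j\Pi_j(R)\Big)+O(\epsilon)$$
uniformly in $R$. Letting $\epsilon\downarrow0$ proves the claim. ∎

Part (a) explains the difference between the two time settings. If $e^{2s}-\mathbf 1$ in (14) is replaced by its linearization $2s$, the best choice is always $s=\eta$. We then recover the form $\gamma/2\prec^w\eta$ of the condition in [1]. In discrete time, an uneven $s$ relieves the weak subchannels but increases the total demand, so the rest of the polytope matters.

For $k=1$ and $B=I$, part (b) and Theorem 3 give the two coupled majorization inequalities found in [11] for estimation. When $B$ has full row rank, the projections in part (c) are arbitrary projections of the prescribed ranks. The polytope is then given by Horn's inequalities for sums of Hermitian matrices [14], [21].

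### C. Time-varying decoders

We now allow $u(t)=R(t)p(t)$ for any deterministic sequence $R(t)$. The definition of a stabilizing design is otherwise unchanged, and $l<k$ is permitted.

**Theorem 5.** *With time-varying decoder matrices, a stabilizing design over the parallel subchannels exists if and only if (14) holds for some $s\in\mathcal C$ with $\xi\preccurlyeq s$. In that case, a periodic linear design suffices.*

*Proof.* We begin with necessity. Let $Y(t)$ and $Q(t)$ be the second moments, and put $c(t)=c(Q(t))$. Choose $\beta>1$ with $Y(t)\le\beta\Omega$ for all $t$. Lemma 7 gives maps $\Phi_t$ such that
$$\operatorname{tr}(\Phi_t(X)Y(t))\le\alpha\operatorname{tr}(XY(t+1)),\qquad\alpha=1-1/\beta.$$
Since $Y(1)\ge\Omega$, we have $\Phi_1\circ\dots\circ\Phi_\tau(W^*W)=O(\alpha^\tau)$. For an unstable quotient of rank $d$, (3) therefore yields
$$\frac1\tau\sum_{t=1}^\tau\sum_{i\le r(W)}c_i(t)\ge H(A_W)-\frac d2\log\alpha-O(1/\tau).$$

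The sequences $Q(t)$ and $c(t)$ are bounded. Along a subsequence, their averages converge to some $Q\in\mathcal Q$ and $c\in\mathcal C$. Then $\sum_{i\le r(W)}c_i>H(A_W)$ for every unstable $W$. Only finitely many distinct inequalities occur, so they remain valid for $\zeta c$ with some $\zeta\in(0,1)$.

Define $s$ by
$$s_1+\dots+s_j=\min\{\zeta(c_1+\dots+c_j),\,H(A)\}.$$
Then $s\in\mathcal C$, $s\le\zeta c$, and $\xi\preccurlyeq s$ by (17). Lemma 2(a) gives
$$\sum_{i\ge j}(e^{2c_i(t)}-1)\le\sum_{i\ge j}f_i(Q_{ii}(t)).$$
Averaging, and using convexity of the exponential and concavity of $f_i$, we obtain (15). Relation (14) follows as before.

For sufficiency, the construction in Theorem 3 gives $Q\in\mathcal Q$ with $c=c(Q)\ge s+\epsilon\mathbf 1$. Put
$$v(y)=(1,y,\dots,y^{m-1})',\qquad \tilde R(t)=\big[v(t)\ \ v^{(1)}(t)\ \cdots\ v^{(l-1)}(t)\big],$$
where the superscripts denote derivatives.

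For an unstable quotient $W$, choose $r(W)$ independent rows of $WB$. Their products with $v(y)$ are linearly independent polynomials, whose Wronskian is nonzero and has degree less than $m^2$. Hence $J(W,\tilde R(t))=\{1,\dots,r(W)\}$ for all but at most $m^2$ integers $t$. Whenever $(\tau-m^2)\epsilon>m^2H(A)$, every unstable quotient therefore satisfies
$$\sum_{t=1}^\tau c[J(W,\tilde R(t))]\ge(\tau-m^2)(H(A_W)+\epsilon)>\tau H(A_W).\tag{18}$$

Take such a $\tau$ that is prime and so large that distinct eigenvalues of $A$ have distinct $\tau$th powers. On its invertible spectral part, $A$ is then a polynomial in $A^\tau$.

Let $\Phi_t=\Phi_{\tilde R(t),c}$ and $\hat\Phi=\Phi_1\circ\dots\circ\Phi_\tau$. This composition is monotone and homogeneous, and it preserves decreasing limits. If the iteration $X\mapsto I+\hat\Phi(X)$ from zero were unbounded, the argument of Lemma 4 would give a nonzero $W$ of full row rank with
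$$W^*W\le\hat\Phi(W^*W)\le(WA^\tau)^*(WA^\tau).$$
The row space of $W$ would be mapped onto itself by $A^\tau$, and hence also by $A$. Formula (3) would give
$$\tau\log|\det A_W|\ge\sum_{t=1}^\tau c[J(W,\tilde R(t))].$$
Passing to the unstable part of $W$, as in Lemma 4, contradicts (18).

Thus $\hat\Phi(X)<X$ for some real $X>0$. Put $X_1=X_{\tau+1}=X$ and $X_t=\Phi_t(X_{t+1})+\delta I$ for $t=\tau,\dots,2$. For small $\delta>0$, we have $\Phi_t(X_{t+1})<X_t$ throughout the period.

Define $G_t$ and $K_{1,t}$ by (12), using $X_{t+1}$ and $\tilde R(t)$, and put $Y_t=X_t^{-1}$. The calculation leading to (13) gives
$$(A+G_tK_{1,t})Y_t(A+G_tK_{1,t})'+G_tG_t'<Y_{t+1},\qquad K_{1,t}Y_tK_{1,t}'\le D.$$
Scale these matrices as in Theorem 1 and realize each step as in Lemma 8. The state second moment converges to a periodic sequence bounded by the scaled $Y_t$. Every limiting input covariance is at most $Q$, so the design is stabilizing. ∎

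By Theorem 4(b), time variation brings no gain when the unstable dynamics are cyclic.

## VI. Example

Let $A=\operatorname{diag}\{3,3,2,2\}$, and write $a=\log3$ and $b=\log2$. Consider the input matrices
$$B_2=\begin{bmatrix}1&0\\0&1\\1&0\\0&1\end{bmatrix},\qquad B_3=\begin{bmatrix}1&0&0\\0&1&0\\1&0&0\\0&0&1\end{bmatrix},\qquad B_4=I_4 .$$
All three plants have the same cyclic entropies, $H(A_1)=H(A_2)=a+b$.

Take three identical subchannels. The capacity bound $\sum_i\mathfrak C_i>H(A)$ reads $\gamma_1>36^{2/3}-1\approx9.90$.

By Theorem 4(c), $\Delta$ consists of spectra of $a\Pi_1+b\Pi_2$, with two projections of rank two in $\mathbb C^3$. For $B_2$ the projections coincide, so $\Delta=\{(a+b,a+b,0)\}$. For $B_3$ and $B_4$ they are arbitrary. Their ranges share a line, and therefore
$$\Delta=\{(a+b,\ a+y,\ b-y):\ 0\le y\le b\}.$$
Formula (16) and Theorem 5 give the following thresholds for $\gamma_1$.

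| Input matrix | $\xi$ | Constant decoder | Time-varying decoder |
|---|---|---|---|
| $B_2$ | $(a+b,\,a+b,\,0)$ | $70/3$ | $70/3$ |
| $B_3$ | $(a+b,\,a,\,b)$ | $46/3$ | $46/3$ |
| $B_4$ | $\frac23(a+b)\mathbf 1$ | $46/3$ | $36^{2/3}-1$ |

In continuous time, identical subchannels always reach the capacity bound [1]. Here no constant decoder does, and the threshold depends on $B$.

For $B_3$ and AWGN subchannels with unit gain and unit noise, take
$$F=\begin{bmatrix}-20/3&0&5/2&0\\0&-8/3&0&0\\0&0&0&-3/2\end{bmatrix},\qquad T=\epsilon U,\qquad R=U'/\epsilon .$$
Choose the orthogonal matrix $U$ so that $U\operatorname{diag}\{35,8,3\}U'$ has constant diagonal. The closed-loop poles are $1/3,1/3,1/2,1/2$. As $\epsilon\to0$, the steady-state covariance of $\epsilon Fx$ tends to $\operatorname{diag}\{35,8,3\}$, so each subchannel power tends to $46/3$.

Finally, take $B_4$ and $l=4$. Decomposing two arbitrary rank-two projections by their principal angles gives
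$$\Delta=\{(a+y_1,\ a+y_2,\ b-y_2,\ b-y_1):\ 0\le y_2\le y_1\le b\}.$$
This set contains $(a,a,b,b)$ and $(a+b,a+b,0,0)$. It does not contain $(a+b,a,b/2,b/2)$, although that vector lies between them in the majorization order. Thus the entropy polytope is not a majorization interval in general.

## VII. Conclusion

We have solved the discrete-time coding/control co-design problem for state feedback with a constant decoder matrix. Stabilization is possible exactly when the channel supplies eigen-rates that satisfy the unavoidable inequalities of the plant. For parallel subchannels, this is a majorization relation with some point of the entropy polytope. The cyclic entropies of the continuous-time theory are the most uneven point of that polytope.

Decoders with memory, nonlinear decoders and output feedback are outside the present results. Two computational questions also remain: whether one can optimize over $\Delta$ in polynomial time for every plant, and whether the finite-dimensional minimization in Theorem 2 admits a convex formulation.
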